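\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[breaklinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\xin}{x_{\rm in}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\lin}[1]{\langle#1\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}{Assumption}

\title{One Stochastic Gradient Method That Is Optimal\\ for All Moments and Confidence Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
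\citet{Stich} bounds the expected error of stochastic gradient descent (SGD) on $\mu$-convex functions when the second moment of the stochastic gradients is at most $2L(f-f^\star)+\sigma^2$. Under the same assumptions we control the whole distribution of the error. We give a variant of SGD whose error, for every $q\ge1$, has $L^q$ norm
$\mathcal O\bigl(\frac{qLR^2}{T}\exp[-\frac{c\mu T}{qL}]+\min\{\sigma R\sqrt{q/T},\frac{q\sigma^2}{\mu T}\}\bigr)$
after $T$ oracle calls, where $R$ bounds the initial distance. We also prove tail bounds in which the confidence level adds to the length of the linear phase instead of multiplying it. The method is given neither $q$ nor the confidence level. The results extend to gradients with only a moment of order $p\in(1,2]$. Matching lower bounds show that, up to constants, no algorithm does better, even one tuned to a single moment or confidence level.
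\end{abstract}

\section{Introduction}
Our problem is to approximate
\[
 f^\star:=\min_{x\in\R^d}f(x)
\]
for a convex and continuously differentiable $f$, using stochastic gradients. Let $\{\cF_t\}_{t\ge0}$ be a filtration and write $\E_t:=\E[\,\cdot\mid\cF_t]$. At time $t$ a method queries an $\cF_t$-measurable point $x_t$ and receives an $\cF_{t+1}$-measurable vector $g_t$. The steps we use have the form
\begin{equation}\label{eq:sgd}
 x_{t+1}=\Pi_{\cX}(x_t-\gamma_tg_t),
\end{equation}
where $\Pi_\cX$ is the projection onto a Euclidean ball and $\gamma_t\ge0$ may depend on the gradient norms seen so far, including $\norm{g_t}$. Three assumptions are in force throughout.

\begin{assumption}[Unbiasedness]\label{ass:1}
$\E_t g_t=\nabla f(x_t)$ for all $t$.
\end{assumption}

\begin{assumption}[$(L,\sigma)$-smoothness of order $p$]\label{ass:2}
For some $p\in(1,2]$, $L>0$ and $\sigma\ge0$,
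\[
 \E_t\norm{g_t}^p\le\bigl(2L(f(x_t)-f^\star)+\sigma^2\bigr)^{p/2}\qquad\text{for all }t.
\]
\end{assumption}

\begin{assumption}[$\mu$-convexity]\label{ass:3}
For some minimizer $x^\star$ and some $\mu\in[0,L]$,
\[
 \tfrac\mu2\norm{x-x^\star}^2+f(x)-f^\star\le\lin{\nabla f(x),x-x^\star}\qquad\text{for all }x\in\R^d.
\]
\end{assumption}

For $p=2$ these are the assumptions of \citet{Stich}, with the normalization $\mu\le L$. For $p<2$ they are weaker, by Jensen's inequality. We are given an initial point $\xin$ and a radius $R>0$ such that $x^\star$ lies in $\cB:=\{x:\norm{x-\xin}\le R\}$.

\subsection{Contribution}\label{sec:contribution}
As in \citet{Stich}, the error is measured by
\[
 \cE:=f(\bar x)-f^\star+\mu\norm{x_{\rm last}-x^\star}^2,
\]
where $\bar x$ is a weighted average of iterates and $x_{\rm last}$ is the final iterate. For $p=2$, the main theorem of that paper states that SGD with tuned stepsizes and weights satisfies
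\begin{equation}\label{eq:stich}
 \E\,\cE\le\min\Bigl\{64LR^2\exp\Bigl[-\frac{\mu T}{4L}\Bigr]+\frac{36\sigma^2}{\mu T},\ \frac{2LR^2}{T}+\frac{2\sigma R}{\sqrt T}\Bigr\}.
\end{equation}
For that method, every moment of $\cE$ of order above one can be infinite (Example~1 below).

To state our result, put $\alpha:=1-1/p$ and $K:=(L/\mu)^{1/(2\alpha)}$. Thus $\alpha=\frac12$ and $K=L/\mu$ when $p=2$. For $\ell,q\ge1$ and $c>0$ define
\begin{align*}
 \sN(\ell)&:=\min\Bigl\{\sigma R\Bigl(\frac\ell T\Bigr)^{\alpha},\ \frac{\sigma^2}{\mu}\Bigl(\frac\ell T\Bigr)^{2\alpha}\Bigr\},\\
 \sQ_c(\ell)&:=LR^2\Bigl(\frac\ell T\Bigr)^{2\alpha}\exp\Bigl[-\Bigl(\frac{cT}{K}-\ell\Bigr)_+\Bigr]+\sN(\ell),\\
 \sM_c(q)&:=LR^2\Bigl(\frac qT\Bigr)^{2\alpha}\exp\Bigl[-\frac{cT}{qK}\Bigr]+\sN(q).
\end{align*}
If $\mu=0$, then $K=\infty$ and the second entry of the minimum is omitted. We construct one method, using at most $T$ oracle calls, such that
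\begin{equation}\label{eq:main}
 \P\bigl(\cE>C\,\sQ_c(\ell)\bigr)\le e^{-\ell}\quad\text{for all }\ell\ge1,
 \qquad
 (\E\,\cE^q)^{1/q}\le C\,\sM_c(q)\quad\text{for all }q\ge1,
\end{equation}
where $c,C>0$ depend only on $p$ (Theorem~\ref{thm:upper}). The case $p=2$, $q=1$ implies \eqref{eq:stich} up to absolute constants, including the one in the exponent. The result goes further in three ways.

\begin{itemize}
\item \emph{All levels at once.} The method depends on neither $\ell$ nor $q$, and no logarithm of $T$ or $L/\mu$ is lost.
\item \emph{Additive cost of confidence.} Let $p=2$, $L\ge2\mu>0$, $\varepsilon\le\mu R^2/256$ and $\delta\le1/e$. Then $\P(\cE>\varepsilon)\le\delta$ once $T$ is a large enough constant multiple of
\begin{equation}\label{eq:complexity}
 \frac L\mu\Bigl(\ln\frac{\mu R^2}{\varepsilon}+\ln\frac1\delta\Bigr)+\frac{\sigma^2}{\mu\varepsilon}\ln\frac1\delta .
\end{equation}
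\item \emph{Optimality.} For $L\ge2\mu$ and $\ell,q\in[1,T]$, both bounds in \eqref{eq:main} are optimal among all algorithms, up to the values of $c$ and $C$ (Theorem~\ref{thm:lower}). The complexity \eqref{eq:complexity} is also optimal.
\end{itemize}

The main device is a rank filter. A step is skipped if taking it would make, for some $k$, the $k$-th largest gradient norm used so far exceed a threshold $\tau_k$. We show that this rule is as good as truncation at level $\tau_\ell$, for every $\ell$ at the same time.

\subsection{Related Work}\label{sec:related}
Conditions like Assumption~\ref{ass:2} were used by \citet{Gower}, among others. For functions with Lipschitz gradient and noise of uniformly bounded variance, sharper results than \eqref{eq:stich} are known in expectation, through acceleration \citep{Aybat} and exact worst-case analysis \citep{Bai,GrimmerShen}. They concern a smaller class. By Theorem~\ref{thm:lower}, acceleration is impossible under Assumptions~\ref{ass:1}--\ref{ass:3}.

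The work closest to ours is that of \citet{Nazin}, on smooth problems with bounded variance over a compact set. They discard gradients above a threshold and obtain error $\mathcal O(LR^2\ell/T+\sigma R\sqrt{\ell/T})$ with probability $1-2e^{-\ell}$. Their threshold depends on $\ell$. With a threshold that does not, their noise term weakens to $\sigma R\ell/\sqrt T$. Under quadratic growth their restarted method has the exponential factor $\exp[-c\mu T/(L\ell)]$, so the two logarithms in the first term of \eqref{eq:complexity} are multiplied. Their failure probability also grows with the number of restarts.

The clipping methods of \citet{Gorbunov} and \citet{Sadiev} and the boosting method of \citet{Davis} are tuned to the confidence level and lose further logarithmic factors. For Lipschitz objectives, \citet{LiuZhou} obtain noise terms of order $\ell/T^\alpha$ and $\ell^2/T^{2\alpha}$. \citet{Liu} improves these to $(\ell/T)^\alpha$ and $(\ell/T)^{2\alpha}$ with thresholds that depend on $\ell$. That paper and \citet{Zhang} also exploit bounds on directional moments, which we do not assume. Clipping under state-dependent noise is studied by \citet{Tsai} and \citet{Nekrasova}. For a scalar mean with known variance, estimators that are sub-Gaussian over a whole range of confidence levels are given by \citet{Devroye}. They combine estimators tuned to different levels on the same sample. This does not transfer directly to gradient oracles, because differently tuned methods query different points.

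Lower bounds of the form $\sN(\ell)$ are known in related Lipschitz models \citep{Carmon,Ma,Liu}, and we claim no novelty for the form of that term. Several of our tools are also borrowed:
linear averaging weights \citep{Lacoste};
a constant-stepsize phase followed by decreasing stepsizes \citep{Stich};
the $p$-th power of the distance as a potential \citep[see][]{Fatkhullin};
selection of a point close to a majority of candidates \citep{NY,Davis};
bounding the iterates by induction \citep{Gorbunov};
accuracy certificates built from linear models \citep{Lan,Nazin};
and oracles that are informative only with small probability \citep[e.g.][]{Arjevani}.
To our knowledge, the rank filter and the matching bounds \eqref{eq:main} for this class are new.

\section{Motivating Examples}\label{sec:examples}

\paragraph{Example 1 (Additive Noise).}
Suppose $\nabla f$ is $L$-Lipschitz and $g_t=\nabla f(x_t)+\zeta_t$, where the $\zeta_t$ are i.i.d., centered and satisfy $\E\norm{\zeta_t}^2\le\sigma^2$. Since $\norm{\nabla f}^2\le2L(f-f^\star)$, Assumption~\ref{ass:2} holds with $p=2$. Let $\mu>0$ and suppose $\zeta_t$ has no moment of order above two. With positive deterministic stepsizes, the last iterate of unprojected SGD is a nonzero multiple of the last noise vector plus an independent term. Hence $\E\,\cE^q=\infty$ for all $q>1$. The method behind \eqref{eq:stich} therefore has to be modified to obtain \eqref{eq:main}.

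\paragraph{Example 2 (Least Squares).}
Let $f(x)=\frac12\E(\lin{v,x-x^\star}-\eta)^2$, where $\eta$ is centered and independent of the feature vector $v$. Let $g_t$ be the gradient on a fresh sample. If $\E[\norm v^2vv^\top]\preceq L\,\E[vv^\top]$, then
\[
 \E_t\norm{g_t}^2\le2L(f(x_t)-f^\star)+\E\eta^2\,\E\norm v^2 .
\]
The variance of $g_t$ need not be bounded uniformly in $x_t$, and the sample losses need not share a smoothness constant. The interpolation case $\eta=0$ has $\sigma=0$ but is still random, so confidence has a cost there too.

\paragraph{Example 3 (Rare Information).}
Let $f(x)=\frac\mu2\norm{x-x^\star}^2$. The oracle returns $\nabla f(x_t)/\pi$ with probability $\pi$, and zero otherwise. Assumption~\ref{ass:2} holds with $\sigma=0$ and $L=\mu\pi^{-2\alpha}$. So $K=1/\pi$ is the mean waiting time for a nonzero answer, which explains why $K$ takes the place of the condition number.

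\section{Convergence Analysis Part I---Deriving Two Recursions}\label{sec:part1}
The method consists of at most three runs of \eqref{eq:sgd}, each with at most $n$ steps. Within a run we count time from zero, and all statements are conditional on the history before the run. We write $u_t:=x_t-x^\star$ and $s_t:=f(x_t)-f^\star$.

\paragraph{Plain steps.}
For $\mu>0$ let
\begin{equation}\label{eq:gamma}
 a:=\frac{\sigma}{\sqrt{L\mu}},\qquad\gamma:=\frac{24^{-1/(p-1)}}{\mu K}.
\end{equation}

\begin{lemma}\label{lem:plain}
Let $\mu>0$, $x_{t+1}=\Pi_\cB(x_t-\gamma g_t)$ and $\Phi_t:=(\norm{u_t}^2+a^2)^{p/2}$. Then
\[
 \E_t\Phi_{t+1}\le(1-\mu\gamma/4)\Phi_t+\mu\gamma a^p .
\]
\end{lemma}
\begin{proof}
For vectors $v\neq0$ and $h$ we have
\begin{equation}\label{eq:psmooth}
 \norm{v+h}^p\le\norm v^p+p\norm v^{p-2}\lin{v,h}+6\norm h^p .
\end{equation}
If $\norm h\le\norm v$, this follows from concavity of $r\mapsto r^{p/2}$ and $\norm v^{p-2}\norm h^2\le\norm h^p$. Otherwise it follows from $\norm{v+h}^p\le4\norm h^p$ and $p\norm v^{p-1}\norm h\le2\norm h^p$.

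Put $\phi:=\Phi_t^{1/p}$. If $\phi=0$, then $g_t=0$ almost surely and the claim is trivial. Otherwise let $\Delta:=s_t+\mu\phi^2/2$. Assumption~\ref{ass:3} gives $\lin{\nabla f(x_t),u_t}\ge\Delta-\mu a^2/2$. Assumption~\ref{ass:2} and $\Delta\ge\mu\phi^2/2$ give
\[
 \E_t\norm{g_t}^p\le(2L\Delta)^{p/2}\le2L^{p/2}\mu^{p/2-1}\phi^{p-2}\Delta=\tfrac1{12}\gamma^{1-p}\phi^{p-2}\Delta .
\]
The projection does not increase the distance to $x^\star$. Applying \eqref{eq:psmooth} in $\R^{d+1}$ to $v=(u_t,a)$ and $h=(-\gamma g_t,0)$ yields
\[
 \E_t\Phi_{t+1}\le\phi^p-(p-\tfrac12)\gamma\phi^{p-2}\Delta+\tfrac p2\mu\gamma a^2\phi^{p-2}.
\]
Now use $\Delta\ge\mu\phi^2/2$ and $a^2\phi^{p-2}\le a^p$.
\end{proof}

\paragraph{Filtered steps.}
For $D>0$ and integers $k\ge1$ define
\[
 G_k(D):=\sigma+\frac{144}{\alpha}LD\Bigl(\frac kn\Bigr)^\alpha,\qquad
 \tau_k(D):=8\Bigl(\frac nk\Bigr)^{1/p}G_k(D),\qquad
 H_k(D):=\frac3\alpha k\,\tau_k(D).
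\]
We drop the argument when it is $D$. All three quantities increase with $D$. Note that $H_k=\frac{24}{\alpha}n(k/n)^\alpha G_k$, and that $\tau_k$ is a nonnegative combination of $k^{\alpha-1}$ and $k^{2\alpha-1}$, with $\alpha\le\frac12$. So $G_k$ and $H_k$ increase with $k$, the thresholds $\tau_k$ are nonincreasing in $k$, and
\begin{equation}\label{eq:tau}
 \sum_{k=1}^\ell\tau_k\le\frac{\ell\tau_\ell}{\alpha},\qquad H_\ell(D)\ge\tau_1(D)\ge\sigma+2LD\qquad(\ell\ge1).
\end{equation}

A \emph{filtered run} on a ball $\cX$ of diameter $D$ starts at the center $x_0$ of $\cX$. For $t=0,\dots,n-1$ it does the following.
\begin{itemize}
\item \emph{Accept} $g_t$ if, among $g_t$ and the previously accepted gradients, fewer than $k$ have norm above $\tau_k$, for every $k\ge1$. Otherwise \emph{reject} it.
\item Put $\hat g_t:=g_t$ if it is accepted and $\hat g_t:=0$ if not, and set
\[
 x_{t+1}:=\Pi_\cX(x_t-\hat g_t/w_t),\qquad w_t:=\frac{\tau_1}{D}+\frac{\mu t}{2}.
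\]
\end{itemize}
Its output is $\bar x:=\frac1W\sum_{t<n}w_tx_t$, where $W:=\sum_{t<n}w_t$, together with $x_{\rm last}:=x_n$. By \eqref{eq:tau} we have $w_0\ge2L\ge2\mu$, so the stepsizes are at most $\frac1{2L}$, and
\begin{equation}\label{eq:weights}
 w_{t+1}\le\tfrac54w_t,\qquad w_{n-1}\ge\tfrac12\mu n,\qquad W\ge\tfrac12nw_{n-1}.
\end{equation}
For $0\le j\le n$ we use the notation
\[
 \xi_t:=\nabla f(x_t)-\hat g_t,\qquad S_j:=\sum_{t<j}s_t,\qquad\Reg_j(z):=\sum_{t<j}\lin{\hat g_t,x_t-z}.
\]
Convexity and \eqref{eq:weights} give
\begin{equation}\label{eq:jensen}
 f(\bar x)-f^\star\le\frac1W\sum_{t<n}w_ts_t\le\frac{2S_n}{n}.
\end{equation}

\begin{lemma}\label{lem:path}
In a filtered run the following hold almost surely for $1\le j\le n$. For all $z\in\cX$,
\begin{equation}\label{eq:regret}
 \Reg_j(z)\le\frac{D\tau_1}{8}+\frac\mu4\sum_{t<j}\norm{x_t-z}^2+\frac{D}{2\tau_1}\sum_{t<j}\norm{\hat g_t}^2 .
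\end{equation}
If $x^\star\in\cX$, then
\begin{equation}\label{eq:weighted}
 w_{j-1}^2\norm{u_j}^2+2\sum_{t<j}w_ts_t\le\frac{\tau_1^2}{4}+2\sum_{t<j}\lin{\xi_t,w_tu_t}+\sum_{t<j}\norm{\hat g_t}^2 .
\end{equation}
Finally, for any $D'>0$, if $t<n$ and $\norm{u_t}\le D'$, then
\begin{equation}\label{eq:single}
 s_t\le D'H_1(D').
\end{equation}
\end{lemma}
\begin{proof}
For $z\in\cX$, nonexpansiveness of the projection gives
\begin{equation}\label{eq:onestep}
 w_t^2\norm{x_{t+1}-z}^2\le w_t^2\norm{x_t-z}^2-2w_t\lin{\hat g_t,x_t-z}+\norm{\hat g_t}^2 .
\end{equation}
Divide by $2w_t$ and sum. Since $w_t-w_{t-1}=\mu/2$ and $\norm{x_0-z}\le D/2$, we get \eqref{eq:regret}.

For $z=x^\star$, Assumption~\ref{ass:3} bounds the right side of \eqref{eq:onestep} by
\[
 (w_t^2-\mu w_t)\norm{u_t}^2-2w_ts_t+2\lin{\xi_t,w_tu_t}+\norm{\hat g_t}^2 .
\]
As $w_t^2-\mu w_t\le w_{t-1}^2$ for $t\ge1$ and $w_0\norm{u_0}\le\tau_1/2$, summation gives \eqref{eq:weighted}.

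Lastly, $s_t\le D'\norm{\nabla f(x_t)}\le D'\sqrt{2Ls_t+\sigma^2}$ by the three assumptions. Hence $s_t\le D'(\sigma+2LD')$, and \eqref{eq:single} follows from \eqref{eq:tau}.
\end{proof}

\section{Convergence Analysis Part II---Solving the Recursions}\label{sec:part2}
We now turn the recursions into tail bounds. The four lemmas of this section are proved in Appendix~\ref{app:lemmas}.

\paragraph{Constant Stepsizes (Locating the Minimizer).}
A single iterate of plain SGD may have heavy tails. Most of the trajectory nevertheless stays near $x^\star$, except with exponentially small probability. For $\mu>0$ put
\begin{equation}\label{eq:rho}
 b:=\Bigl\lceil\frac{25}{\mu\gamma}\Bigr\rceil,\qquad m:=\Bigl\lfloor\frac nb\Bigr\rfloor,\qquad\rho:=\max\{2^{-m/2}R,\ 2560\,a\}.
\end{equation}
For $\mu=0$ put $m:=0$ and $\rho:=R$. When $m\ge1$, the \emph{localization run} takes $mb$ steps as in Lemma~\ref{lem:plain}, starting from $\xin$, and records $y_i:=x_{ib}$ for $i=1,\dots,m$. It returns the first $y_i$ such that $\norm{y_i-y_j}\le2\rho$ for more than $m/2$ indices $j$. If there is none, it returns $\xin$.

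\begin{lemma}\label{lem:local}
Let $m\ge1$. The output $y\in\cB$ of the localization run satisfies $\norm{y-x^\star}\le3\rho$ with probability at least $1-e^{-m}$.
\end{lemma}

\paragraph{The Rank Filter.}
The noise level depends on the unknown gaps $s_t$. We therefore first work up to the time at which their sum exceeds a budget. The integer $\ell$ below is a parameter of the analysis only.

\begin{lemma}\label{lem:filter}
Consider a filtered run on a ball of diameter $D$, which need not contain $x^\star$. Fix an integer $\ell\ge1$ and a number $D'\ge D$, and let $J:=\max\{j\le n:S_j\le3D'H_\ell(D')\}$.
\begin{itemize}
\item[(a)] Let $z_t$ be $\cF_t$-measurable with $\norm{z_t}\le1$. With probability at least $1-e^{-\ell}$,
\[
 \sum_{t<j}\lin{\xi_t,z_t}\le H_\ell(D')
\]
for every $j\le J$ such that fewer than $\ell$ of $g_0,\dots,g_{j-1}$ are rejected.
\item[(b)] Let $D'=D$. With probability at least $1-3e^{-\ell}$, fewer than $\ell$ of $g_0,\dots,g_{J-1}$ are rejected and $\sum_{t<J}\norm{\hat g_t}^2\le\tau_1H_\ell$.
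\end{itemize}
\end{lemma}

\paragraph{Decreasing Stepsizes (On a Ball Containing the Minimizer).}
Inequality \eqref{eq:regret} shows that, with high probability, the budget is never exhausted. Inequality \eqref{eq:weighted} then gives the faster rate for $\mu>0$.

\begin{lemma}\label{lem:run}
Consider a filtered run on a ball of diameter $D$ that contains $x^\star$. For every integer $\ell\ge1$, with probability at least $1-5e^{-\ell}$,
\[
 \cE\le60\min\Bigl\{\frac{DH_\ell}{n},\ \frac{H_\ell^2}{\mu n^2}\Bigr\},
\]
where the second entry is omitted if $\mu=0$.
\end{lemma}

\paragraph{Testing the Localization.}
Lemmas~\ref{lem:local} and~\ref{lem:run} suffice for $\ell\le m$. For larger $\ell$ we must guard against a failed localization. We say that a filtered run \emph{passes} if it rejects fewer than $m$ gradients and
\[
 \max_{z\in\cB}\Reg_j(z)=\sum_{t<j}\lin{\hat g_t,x_t-\xin}+R\Bigl\lVert\sum_{t<j}\hat g_t\Bigr\rVert\le24RH_m(D)\qquad\text{for all }j\le n .
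\]

\begin{lemma}\label{lem:test}
Suppose $D:=12\rho<2R$, which implies $\mu>0$ and $m\ge1$. Consider a filtered run on the ball of diameter $D$ centered at $y\in\cB$.
\begin{itemize}
\item[(a)] If $\norm{y-x^\star}\le3\rho$, the run passes with probability at least $1-4e^{-m}$.
\item[(b)] Let $D':=24R$. For any $y\in\cB$ and any integer $\ell\ge m$, the probability that the run passes and $f(\bar x)-f^\star>6D'H_\ell(D')/n$ is at most $e^{-\ell}$.
\end{itemize}
\end{lemma}

\paragraph{Convergence Rates.}
The complete method takes $\xin,R,L,\mu,\sigma,p$ and $T\ge3$ as input. It sets $n:=\lfloor T/3\rfloor$ and $D:=\min\{12\rho,2R\}$, and uses at most $T$ oracle calls. If $D=2R$, it performs only Step~3.
\begin{enumerate}
\item Compute $y$ by the localization run.
\item Perform a filtered run on the ball of diameter $D$ centered at $y$. If it passes, return its output and stop.
\item Perform a filtered run on $\cB$ and return its output.
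\end{enumerate}

\begin{theorem}\label{thm:upper}
There are $c,C>0$, depending only on $p$, such that under Assumptions~\ref{ass:1}--\ref{ass:3} the method satisfies, for all real $\ell\ge1$ and $q\ge1$,
\[
 \P\bigl(\cE>C\,\sQ_c(\ell)\bigr)\le e^{-\ell}
 \qquad\text{and}\qquad
 (\E\,\cE^q)^{1/q}\le C\,\sM_c(q).
\]
\end{theorem}
\begin{proof}
The symbol $\lesssim$ hides factors that depend only on $p$. First let $\ell$ be an integer and put $\epsilon:=(\ell/T)^\alpha$. Since $n\ge T/5$,
\[
 H_\ell(D')/n\lesssim\sigma\epsilon+LD'\epsilon^2\qquad\text{for every }D'>0 .
\]
By \eqref{eq:gamma} and \eqref{eq:rho}, $m+1\ge c_0T/K$ with $c_0:=24^{-1/(p-1)}/130$. Let $c_1:=c_0/2$.

\emph{Case $\ell\le m$.} Here $\mu>0$ and $\ell\le T/K$, so $\epsilon^2\le\mu/L$. If $D=2R$, we apply Lemma~\ref{lem:run} to Step~3. Otherwise we apply Lemma~\ref{lem:local} to Step~1, and Lemmas~\ref{lem:run} and~\ref{lem:test}(a) to Step~2. Either way, with probability at least $1-10e^{-\ell}$,
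\[
 \cE\lesssim\min\Bigl\{D(\sigma\epsilon+LD\epsilon^2),\ \frac{(\sigma\epsilon+LD\epsilon^2)^2}{\mu}\Bigr\}\lesssim\sN(\ell)+LD^2\epsilon^2 .
\]
For the last step, distinguish which of $\sigma\epsilon$ and $LD\epsilon^2$ is larger, and use $D\le2R$. Next, $D^2\lesssim2^{-m}R^2+\min\{a,R\}^2$. We have $2^{-m}\le2e^{-c_1T/K}$, and $\epsilon^2\le\mu/L$ gives
\[
 L\epsilon^2\min\{a,R\}^2\le\min\{LaR\epsilon^2,\ La^2\epsilon^2\}\le\sN(\ell).
\]
Hence $\cE\lesssim\sQ_{c_1}(\ell)$.

\emph{Case $\ell>m$.} Here $\ell\ge c_0T/K$. So $\mu\lesssim L\epsilon^2$, and the exponential in $\sQ_{c_1}(\ell)$ equals one. The last iterate of Step~2 is within $3R$ of $x^\star$, and $9\mu R^2\lesssim LR^2\epsilon^2$. We apply Lemma~\ref{lem:test}(b) to Step~2 and Lemma~\ref{lem:run} to Step~3, whenever these steps are executed. With probability at least $1-6e^{-\ell}$,
\[
 \cE\lesssim LR^2\epsilon^2+\sigma R\epsilon .
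\]
If $\mu>0$, then also $\sigma R\epsilon\le LR^2\epsilon^2+\sigma^2/L\lesssim LR^2\epsilon^2+\sigma^2\epsilon^2/\mu$. Again $\cE\lesssim\sQ_{c_1}(\ell)$.

For real $\ell\ge1$, apply the two cases to $\lceil\ell\rceil+3$. The tail bound follows because $10e^{-3}<1$, $\sQ_{c_1}$ is increasing, and $\sQ_{c_1}(\ell+4)\le5e^4\sQ_{c_1}(\ell)$.

\emph{Moments.} Let $Z$ be the maximum of $1$ and a standard exponential variable. The function $\sQ_{c_1}$ is continuous, strictly increasing and unbounded, so the tail bound says that $C\sQ_{c_1}(Z)$ stochastically dominates $\cE$. For $r\in(0,1]$ we have $\norm{Z^r}_{L^q}\le(2q)^r$, and hence $\norm{\sN(Z)}_{L^q}\le2\sN(q)$. With $A:=c_1T/K$,
\[
 \norm{e^{-(A-Z)_+}}_{L^{2q}}\le e^{-A/2}+\P(Z>A/2)^{1/(2q)}\le3e^{-A/(4q)} .
\]
By the Cauchy--Schwarz inequality, $\norm{Z^{2\alpha}e^{-(A-Z)_+}}_{L^q}\le3(4q)^{2\alpha}e^{-A/(4q)}$. Both claims therefore hold with $c:=c_1/4$.
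\end{proof}

\paragraph{Optimality.}
In the next theorem an algorithm may be randomized, may query arbitrary points, and may depend on all parameters, including $\ell$ and $q$. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There are $c',C'>0$, depending only on $p$, with the following property. Let $L,R>0$, $\sigma\ge0$, $0\le\mu\le L/2$ and $\ell,q\in[1,T]$. For every algorithm that outputs a point $\hat x$ after $T$ oracle calls, there is a one-dimensional instance satisfying Assumptions~\ref{ass:1}--\ref{ass:3}, with $x^\star\in\cB$, on which
\[
 \P\bigl(f(\hat x)-f^\star\ge c'\,\sQ_{C'}(\ell)\bigr)>e^{-\ell}.
\]
There is also such an instance on which $\bigl(\E(f(\hat x)-f^\star)^q\bigr)^{1/q}\ge c'\,\sM_{C'}(q)$.
\end{theorem}

\section{Discussion}
Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the minimax quantiles and moments of the error under Assumptions~\ref{ass:1}--\ref{ass:3}, and one method attains all of them. The optimal $L^q$ error is the optimal expected error with $T$ replaced by $T/q$. Quantiles behave better than this rule suggests: the linear rate keeps an exponent of order $T/K$ as long as $\ell\le cT/(2K)$.

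Optimality is meant up to constants, both in front of the bounds and in the exponents. Ours are large and deteriorate as $p\to1$. For the mean alone with $p=2$, the constants in \eqref{eq:stich} are better. Smaller classes, such as smooth functions with additive noise, admit faster optimization terms.

The method needs $L,\mu,\sigma,R$ and $p$. The horizon can be removed by running it with budgets $4,8,16,\dots$ and reporting the last completed output. After $T\ge4$ calls that output had a budget of at least $T/4$, so only $c$ and $C$ change. We leave open how much of \eqref{eq:main} can be kept when $\sigma$ is unknown.

\appendix

\section{Technical Lemmas}\label{app:lemmas}

\subsection{Constant Stepsizes}
\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $y_0:=\xin$, $X_i:=\norm{y_i-x^\star}^p/\rho^p$ and $Y_i:=\max\{X_i,1\}$. Apply Lemma~\ref{lem:plain} for $b$ consecutive steps. Since $(1-\mu\gamma/4)^b\le e^{-25/4}\le1/512$ and $\norm{u_t}^p\le\Phi_t\le\norm{u_t}^p+a^p$,
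\[
 \E_{ib}X_{i+1}\le\frac{X_i}{512}+5\Bigl(\frac a\rho\Bigr)^p\le\frac{X_i+1}{512}\le\frac{Y_i}{256}.
\]
Consequently
\[
 \E_{ib}\bigl[Y_{i+1}\,256^{\mathbf 1\{X_{i+1}>1\}}\bigr]\le1+256\,\E_{ib}X_{i+1}\le2Y_i .
\]
Let $\nu$ be the number of $i\in\{1,\dots,m\}$ with $X_i>1$. Iterating the last inequality, and using $Y_m\ge1$ and $Y_0\le2^{pm/2}\le2^m$, we get $\E\,256^\nu\le4^m$. By Markov's inequality, $\P(\nu\ge m/2)\le4^{-m}\le e^{-m}$.

If $\nu<m/2$, then more than half of $y_1,\dots,y_m$ lie within $\rho$ of $x^\star$, and each of these meets the selection criterion. Any point that meets the criterion is within $2\rho$ of one of them, because two majorities intersect. It is therefore within $3\rho$ of $x^\star$.
\end{proof}

\subsection{The Rank Filter}
\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Write $G:=G_\ell(D')$, $\tau:=\tau_\ell(D')$, $v_t:=\E_t\norm{g_t}^p$ and $h_t:=g_t\mathbf 1\{\norm{g_t}\le\tau\}$. For $t<n$ the event $\{t<J\}$ equals $\{S_{t+1}\le3D'H_\ell(D')\}$, which is $\cF_t$-measurable. By the definitions of $G$ and $H_\ell$,
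\[
 \frac{2LS_J}{n}+\sigma^2\le\frac{6LD'H_\ell(D')}{n}+\sigma^2=(G-\sigma)G+\sigma^2\le G^2 .
\]
Assumption~\ref{ass:2} and concavity of $r\mapsto r^{p/2}$ now give
\begin{equation}\label{eq:budget}
 \sum_{t<J}v_t\le nG^p=\frac{\ell\tau^p}{8^p}\le\frac{\ell\tau^p}{8}.
\end{equation}

\emph{Part (a).} Let $X_t:=-\lin{h_t,z_t}/\tau\in[-1,1]$. Checking the cases $\norm{g_t}\le\tau$ and $\norm{g_t}>\tau$ separately shows
\[
 X_t+X_t^2\le-\lin{g_t,z_t}/\tau+\norm{g_t}^p/\tau^p .
\]
Since $e^x\le1+x+x^2$ on $[-1,1]$, we obtain $\E_te^{X_t}\le\exp[-\lin{\nabla f(x_t),z_t}/\tau+v_t/\tau^p]$. Hence
\[
 \exp\Bigl[\sum_{t<j}\Bigl(\frac{\lin{\nabla f(x_t)-h_t,z_t}}{\tau}-\frac{v_t}{\tau^p}\Bigr)\Bigr],\qquad j=0,\dots,n,
\]
is a nonnegative supermartingale starting at one. By Ville's maximal inequality, it ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. Outside that event, \eqref{eq:budget} gives
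\[
 \sum_{t<j}\lin{\nabla f(x_t)-h_t,z_t}\le\tfrac98\ell\tau\qquad\text{for all }j\le J .
\]
It remains to compare $\hat g_t$ with $h_t$ for $t<j$. They can differ in two ways.
\begin{itemize}
\item The gradient is rejected and has norm at most $\tau$. By the condition on $j$, these gradients have total norm at most $\ell\tau$.
\item The gradient is accepted and has norm above $\tau\ge\tau_\ell(D)$. The filter admits fewer than $\ell$ such gradients, and the $k$-th largest has norm at most $\tau_k(D)$. By \eqref{eq:tau}, their total norm is at most $\ell\tau/\alpha$.
\end{itemize}
Altogether, $\sum_{t<j}\lin{\xi_t,z_t}\le(\frac98+1+\frac1\alpha)\ell\tau\le\frac3\alpha\ell\tau=H_\ell(D')$.

\emph{Part (b).} We use the following Chernoff bound. Let $V_t\in[0,1]$ be $\cF_{t+1}$-measurable with $\sum_t\E_tV_t\le k/8$ almost surely. Then $\E_te^{2V_t}\le\exp[7\,\E_tV_t]$, and so
\begin{equation}\label{eq:chernoff}
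 \P\Bigl(\sum_tV_t\ge k\Bigr)\le e^{7k/8-2k}\le e^{-k}.
\end{equation}
For an integer $k\ge\ell$, take $V_t:=\mathbf 1\{t<J,\ \norm{g_t}>\tau_k\}$. By Markov's inequality and \eqref{eq:budget},
\[
 \sum_t\E_tV_t\le nG_\ell^p/\tau_k^p\le nG_k^p/\tau_k^p\le k/8 .
\]
Thus, with probability at least $1-\sum_{k\ge\ell}e^{-k}\ge1-2e^{-\ell}$, for every $k\ge\ell$ fewer than $k$ of $g_0,\dots,g_{J-1}$ have norm above $\tau_k$.

On this event the constraints of the filter with $k\ge\ell$ cause no rejection before time $J$. A gradient of norm at most $\tau_\ell$ does not affect the constraints with $k<\ell$, because $\tau_k\ge\tau_\ell$. So every gradient rejected before time $J$ has norm above $\tau_\ell$, and there are fewer than $\ell$ of those.

Finally, apply \eqref{eq:chernoff} with $k=\ell$ to $V_t:=\mathbf 1\{t<J\}\norm{h_t}^2/\tau^2$. This is allowed by \eqref{eq:budget}, since $\norm{h_t}^2/\tau^2\le\norm{g_t}^p/\tau^p$. With probability at least $1-e^{-\ell}$ we get $\sum_{t<J}\norm{h_t}^2\le\ell\tau_\ell^2$, and then
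\[
 \sum_{t<J}\norm{\hat g_t}^2\le\ell\tau_\ell^2+\sum_{k<\ell}\tau_k^2\le\Bigl(1+\frac1\alpha\Bigr)\tau_1\ell\tau_\ell\le\tau_1H_\ell .\qedhere
\]
\end{proof}

\subsection{Decreasing Stepsizes}
\begin{proof}[Proof of Lemma~\ref{lem:run}]
Write $H:=H_\ell(D)$. We use Lemma~\ref{lem:filter} with $D'=D$: part (b), and part (a) with $z_t=u_t/D$. Both conclusions hold with probability at least $1-4e^{-\ell}$. Then Assumption~\ref{ass:3}, \eqref{eq:regret} and $\tau_1\le H$ give
\[
 S_J+\frac\mu2\sum_{t<J}\norm{u_t}^2\le\Reg_J(x^\star)+\sum_{t<J}\lin{\xi_t,u_t}\le2DH+\frac\mu4\sum_{t<J}\norm{u_t}^2 .
\]
So $S_J\le2DH$. If $J<n$, then \eqref{eq:single} gives $S_{J+1}\le3DH$, contradicting the definition of $J$. Hence $J=n$. We have shown that, with probability at least $1-4e^{-\ell}$, fewer than $\ell$ gradients are rejected in the whole run and
\begin{equation}\label{eq:good}
 S_n\le2DH,\qquad\sum_{t<n}\norm{\hat g_t}^2\le\tau_1H,\qquad\max_{j\le n}\sum_{t<j}\lin{\xi_t,u_t}\le DH .
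\end{equation}
By \eqref{eq:jensen}, $f(\bar x)-f^\star\le4DH/n$. This settles the case $\mu=0$.

Let $\mu>0$. At an additional cost of $e^{-\ell}$ in probability, we apply Lemma~\ref{lem:filter}(a) to
\[
 z_t:=\frac{w_tu_t}{4H}\,\mathbf 1\{w_t\norm{u_t}\le4H\}.
\]
We show by induction that all these indicators equal one. For $t=0$ we have $w_0\norm{u_0}\le\tau_1/2\le4H$. If they equal one for all $t<j$, then \eqref{eq:weighted} and \eqref{eq:good} give
\begin{equation}\label{eq:ten}
 w_{j-1}^2\norm{u_j}^2+2\sum_{t<j}w_ts_t\le\tfrac14H^2+8H^2+H^2\le10H^2 .
\end{equation}
By \eqref{eq:weights}, $w_j^2\norm{u_j}^2\le\frac{25}{16}\cdot10H^2\le16H^2$, which completes the induction.

Taking $j=n$ in \eqref{eq:ten} and using \eqref{eq:weights} and \eqref{eq:jensen}, we obtain
\[
 f(\bar x)-f^\star\le\frac{20H^2}{\mu n^2},\qquad\mu\norm{u_n}^2\le\frac{40H^2}{\mu n^2}.
\]
The second bound also gives $\mu\norm{u_n}^2\le\mu D\norm{u_n}\le\sqrt{40}\,DH/n$. Adding the corresponding estimates proves the lemma.
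\end{proof}

\subsection{Testing the Localization}
\begin{proof}[Proof of Lemma~\ref{lem:test}]
\emph{Part (a).} Since $m\ge1$, we have $n/m\le2b\le52\cdot24^{1/(p-1)}K$, and so $(n/m)^{2\alpha}\le52\cdot24^2L/\mu$. Therefore
\[
 H_m\ge\frac{24\cdot144}{\alpha^2}\,nLD\Bigl(\frac mn\Bigr)^{2\alpha}\ge\frac{13824}{29952}\,\mu nD\ge\frac{\mu nD}{4}.
\]
The ball $\cX$ of the run contains $x^\star$. So with probability at least $1-4e^{-m}$, fewer than $m$ gradients are rejected and \eqref{eq:good} holds with $\ell=m$. We work on this event and fix $j\le n$. By \eqref{eq:regret}, for every $z'\in\cX$,
\[
 \Reg_j(z')\le DH_m+\mu nD^2/4\le2DH_m .
\]
On the other hand, $\lin{\nabla f(x_t),u_t}\ge0$ implies $\Reg_j(x^\star)\ge-\sum_{t<j}\lin{\xi_t,u_t}\ge-DH_m$.

Given $z\in\cB$, let $\lambda:=D/(8R)\le1$ and $z':=x^\star+\lambda(z-x^\star)$. Then $\norm{z'-y}\le D/4+D/4$, so $z'\in\cX$. As $\Reg_j$ is affine,
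\[
 \lambda\Reg_j(z)=\Reg_j(z')-(1-\lambda)\Reg_j(x^\star)\le3DH_m .
\]
Thus $\Reg_j(z)\le24RH_m$, and the run passes.

\emph{Part (b).} All iterates satisfy $\norm{u_t}\le3R\le D'$. Apply Lemma~\ref{lem:filter}(a) with this $D'$ and $z_t=u_t/D'$. Suppose that its conclusion holds and that the run passes. Then fewer than $m\le\ell$ gradients are rejected. Since $x^\star\in\cB$,
\[
 S_J\le\Reg_J(x^\star)+\sum_{t<J}\lin{\xi_t,u_t}\le24RH_m(D)+D'H_\ell(D')\le2D'H_\ell(D').
\]
As before, \eqref{eq:single} forces $J=n$. The claim follows from \eqref{eq:jensen}.
\end{proof}

\section{Lower Bounds}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $d=1$ and $\xin=0$, and note that $K\ge2$. Each function below is differentiable and $\mu$-strongly convex, with minimizer $\theta\in[-R,R]$ and $f^\star=0$. Each oracle call draws a fresh Bernoulli variable $\beta$ of mean $\pi$, for which $\norm{\beta/\pi}_{L^p}=\pi^{-\alpha}$.

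The first two families consist of two instances, $\theta=\pm r$, whose oracles agree when $\beta=0$. For $\pi\le\frac12$, all $T$ draws are zero with probability $(1-\pi)^T\ge e^{-2\pi T}$. Given this event, $\hat x$ has the same law in both instances. So for one of the two signs,
\begin{equation}\label{eq:twopoint}
 \P(|\hat x-\theta|\ge r)\ge\tfrac12e^{-2\pi T}.
\end{equation}

\emph{Family 1.} Let $0<\pi\le\frac12$ with $\pi\ge1/K$. Take $r=R$, $f(x)=\frac12L\pi^{2\alpha}(x-\theta)^2$ and $g=(\beta/\pi)f'(x)$. Then $L\pi^{2\alpha}\ge\mu$ and $\norm g_{L^p}^2=2Lf(x)$. By \eqref{eq:twopoint},
\begin{equation}\label{eq:L1}
 \P\bigl(f(\hat x)\ge\tfrac12LR^2\pi^{2\alpha}\bigr)\ge\tfrac12e^{-2\pi T}.
\end{equation}

\emph{Family 2.} This family is needed only if $\sigma>0$. Let $0<\pi\le\frac12$, $\lambda:=\sigma\pi^\alpha/5$, $r:=\min\{R,\lambda/\mu\}$ and $\psi(u):=\sqrt{u^2+r^2}-r$. Take
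\[
 f(x)=\tfrac\mu2(x-\theta)^2+\lambda\psi(x-\theta),\qquad g=\mu x+\frac\beta\pi\bigl(\lambda\psi'(x-\theta)-\mu\theta\bigr).
\]
The oracle is unbiased. From $|\psi'|\le1$ and $\mu r\le\lambda$ we get $\norm g_{L^p}\le\mu|x-\theta|+3\sigma/5$. Hence $\norm g_{L^p}^2\le4\mu f(x)+\sigma^2\le2Lf(x)+\sigma^2$. Since $\psi(r)\ge r/3$, \eqref{eq:twopoint} gives
\begin{equation}\label{eq:L2}
 \P\Bigl(f(\hat x)\ge\tfrac1{75}\min\{\sigma R\pi^\alpha,\ \sigma^2\pi^{2\alpha}/\mu\}\Bigr)\ge\tfrac12e^{-2\pi T}.
\end{equation}

\emph{Family 3.} Let $\mu>0$, $\pi:=2^{1/(2\alpha)}/K\le1$ and $f(x)=\frac\mu2(x-\theta)^2$. The oracle applies the classical device of dithered quantization on a logarithmic scale. It draws a fresh $U$, uniform on $[0,1)$, and returns
\[
 g=\frac\beta\pi\,(2\ln2)\,\mu\operatorname{sign}(x-\theta)\,2^{\lfloor\log_2|x-\theta|+U\rfloor-U},
\]
or $g=0$ if $x=\theta$. Equivalently, $g=(\beta/\pi)f'(x)(2\ln2)2^{-V}$ with $V$ uniform on $[0,1)$. The factor $(2\ln2)2^{-V}$ has mean one and is at most $\sqrt2$. So $g$ is unbiased and $\norm g_{L^p}^2\le2\pi^{-2\alpha}f'(x)^2=2Lf(x)$.

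Draw $\theta$ uniformly from $[0,R]$, condition on the internal randomness of the algorithm, and reveal $\beta$ and $U$ with every answer. An answer with $\beta=0$ carries no information. An answer with $\beta=1$ reveals exactly which of the cells
\[
 \{\theta:2^{i-U}\le\pm(x-\theta)<2^{i+1-U}\},\qquad i\in\mathbb Z,
\]
contains $\theta$. By induction, the conditional law of $\theta$ after $t$ calls is uniform on an interval $I_t$.

At most two cells meet $I_t$ without being contained in it. On each side of $x$, the cells contained in $I_t$ have lengths at most $|I_t|$ that form a geometric progression of ratio $\frac12$. Summing over all cells $P$,
\[
 \sum_P\Bigl(\frac{|P\cap I_t|}{|I_t|}\Bigr)^{1/2}\le2+\frac{2}{1-2^{-1/2}}<9 .
\]
The left side is the conditional expectation of $(|I_t|/|I_{t+1}|)^{1/2}$ given the past, $U$ and $\beta=1$. It follows that $\E(R/|I_T|)^{1/2}\le(1+8\pi)^T\le e^{8\pi T}$. For $r:=\frac R8e^{-16\pi T}$ we get
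\[
 \P(|\hat x-\theta|\le r)\le\E\min\{1,2r/|I_T|\}\le(2r/R)^{1/2}e^{8\pi T}=\tfrac12 .
\]
Hence, with $C_1:=32\cdot2^{1/(2\alpha)}$, some fixed $\theta$ satisfies
\begin{equation}\label{eq:L3}
 \P\bigl(f(\hat x)\ge\tfrac1{128}\mu R^2e^{-C_1T/K}\bigr)\ge\tfrac12 .
\end{equation}

We now combine the three families, with $C':=C_1+8$. It suffices to match each of the two summands of $\sQ_{C'}$ or $\sM_{C'}$ on some instance, and then to choose the instance for the larger summand.

\emph{Quantiles.} For $\pi=\ell/(8T)$ we have $\frac12e^{-2\pi T}>e^{-\ell}$. So \eqref{eq:L2} matches $\sN(\ell)$, and \eqref{eq:L1} matches the first summand if $\ell\ge8T/K$. If $\ell<8T/K$, the first summand is at most $8\mu R^2e^{-C_1T/K}$, and \eqref{eq:L3} matches it.

\emph{Moments.} We use $\norm X_{L^q}\ge x\,\P(X\ge x)^{1/q}$ for $x\ge0$. Then \eqref{eq:L2} with $\pi=q/(8T)$ matches $\sN(q)$. Inequality \eqref{eq:L1} with $\pi=\max\{q/(8T),1/K\}$ gives a constant multiple of $LR^2(q/T)^{2\alpha}e^{-2T/(qK)}$, which matches the first summand.
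\end{proof}

The same inequalities show that \eqref{eq:complexity} is necessary. In its setting, let $\ell:=\ln(1/\delta)$ and suppose that $\P(f(\hat x)-f^\star>\varepsilon)\le\delta$ on all instances. Then \eqref{eq:L1} with $\pi=1/K$ forces $T\ge K\ell/8\ge\ell/4$, and \eqref{eq:L3} forces $T=\Omega(K\ln(\mu R^2/\varepsilon))$. Finally, \eqref{eq:L2} with $\pi=\ell/(8T)\le\frac12$ forces $T=\Omega(\sigma^2\ell/(\mu\varepsilon))$, because $\varepsilon\le\mu R^2$.

\end{document}
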